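# A sharp curvature threshold for the stability of variational inequalities in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when an isolated solution $x_0$ of $0\in N(C,x)+\phi(x)$ survives perturbations of $\phi$ and Hausdorff perturbations of $C$ among $\rho$-prox-regular sets. The Hilbert space is separable and infinite dimensional, $C$ is bounded, and $\phi(x_0)\neq0$. Up to compact terms, $\phi$ and its perturbations are uniformly strictly differentiable at $x_0$, with derivative $A$. We prove that $x_0$ is stable if and only if $\rho|\phi(x_0)|$ lies strictly below the essential spectrum of $(A+A^*)/2$ and a Leray-Schauder index is nonzero. The main step is a non-existence theorem for convex perturbations of a linear operator, which we then transfer to prox-regular sets. When $\phi$ is linear plus compact, every solution with $\phi(x_0)\ne0$ lying strictly above the threshold can be destroyed by moving the set alone.

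## 1 Introduction

Many equilibrium conditions take the form of a variational inequality

$$0\in N(C,x)+\phi(x),\tag{VI($C,\phi$)}$$

where $C$ is a closed subset of a Hilbert space $\mathcal H$, $N(C,x)$ is its normal cone at the unknown point $x\in C$, and $\phi$ maps $\mathcal H$ into itself. For instance, if $\phi$ is the gradient of a cost function, the solutions are the stationary points of the cost on $C$. Since the data are seldom known exactly, one wants to know whether a solution $x_0$ is *stable*, in the sense that all nearby problems have a solution near $x_0$.

In finite dimension, degree theory provides a sufficient condition (Ha [10], Gowda and Pang [8]). Robinson [20] carried it over to moving nonconvex sets by localizing the normal map. Kien and Yao [12] adapted his method to reflexive spaces, and Sebbah [21] developed it for moving prox-regular sets in Hilbert space. The degree theorems of [21], which are our starting point, require the natural map or the normal map to differ from the identity by a mapping with finite dimensional range. They leave open which hypothesis stability actually requires in infinite dimension.

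Other sufficient conditions are known. For convex sets, the Leray-Schauder degree applies to compact perturbations of coercive operators [7, 18]. Mordukhovich, Nghia and Pham [15] obtain single-valued Hölder or Lipschitz solution maps when the modulus of strong monotonicity of $\phi$ exceeds a threshold of prox-regularity. They also characterize this stronger "full stability" for a given parametrization. In the negative direction, the closest result we know is due to Ernst and Théra [6]. It states that if a bounded linear operator is not pseudomonotone in the sense of Brezis [2], then an associated variational inequality is unsolvable on *some* bounded closed convex set. This gives no information on the sets close to a prescribed one.

We give a condition which is both necessary and sufficient. Throughout, $\mathcal H$ is real, separable and infinite dimensional. For a bounded linear operator $A$ we put

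$$m(A):=\min\sigma_{\rm ess}\Big(\frac{A+A^*}{2}\Big).$$

A set is $\rho$-prox-regular when its reach is at least $1/\rho$, so that $\rho=0$ corresponds to convex sets. The paper makes three contributions.

The first is a non-existence theorem (Theorem 3.4). Given a $\sigma$-compact set $S$ and $\varepsilon>0$, *every* bounded $\rho$-prox-regular set lies within Hausdorff distance $\varepsilon$ of a $\rho$-prox-regular set $\tilde C$ such that

$$Ax+v\notin S\quad\text{whenever}\quad 0\ne v\in N(\tilde C,x)\ \text{ and }\ \rho|v|\ge m(A)+\varepsilon .$$

The operator need not be symmetric, and $S$ may be dense in $\mathcal H$.

The second is the characterization of stability (Theorem 4.6). Let $C$ be bounded and $\rho$-prox-regular, and let $x_0$ be an isolated solution with $\phi(x_0)\neq0$. Let $\phi$ be, up to a compact mapping, strictly differentiable at $x_0$ with derivative $A$. Then, for the perturbations of Definition 4.1,

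$$x_0\text{ is stable}\iff \rho\,|\phi(x_0)|<m(A)\ \text{ and }\ \operatorname{ind}(x_0)\neq0 .$$

The part concerning the index uses classical degree arguments. The new phenomenon is that the spectral inequality is necessary, whatever the shape of $C$ and however nondegenerate the solution may be.

The third concerns mappings $\phi$ which are linear plus compact. If $\rho|\phi(x_0)|>m(A)$, the solution can be destroyed without changing $\phi$. In particular, Robinson's strong regularity [19] does not ensure persistence under Hausdorff perturbations of the set, even among convex sets. For general $\phi$, and in the case of equality, our construction also perturbs $\phi$.

The paper is arranged as follows. Section 2 proves an abstract non-existence result for subdifferentials of convex functions. Section 3 transfers it to prox-regular sets. Section 4 defines the index and proves the stability theorem.

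## 2 A non-existence result using convex perturbations

In this section we study the inclusion

$$w\in(A-sI)x+\tau\,\partial G(x),\tag{1}$$

where $G$ is a continuous convex function and $\tau>0$. If $s<m(A)$, the spectral theorem shows that $A-sI$ is strongly monotone up to an operator of finite rank, so degree theory applies to (1). We shall see that for $s>m(A)$ a small change of $G$ removes all the solutions.

The idea is to place infinitely many small copies of an unsolvable problem in independent subspaces, after modifying $G$ so that it cannot interfere with them. A scheme in two steps also underlies the approximation of functions by functions without critical points, due to Azagra and Cepedello Boiso [1]. Their deleting diffeomorphisms are not available here, because convexity must be kept and (1) need not derive from a potential.

We write $\mathbb B$ for a closed unit ball, $B[x,\delta]$ for a closed ball, $d_C$ and $P_C$ for the distance and the projection, and $\operatorname{haus}$ for the Hausdorff distance. A mapping is *compact* if it is continuous and sends bounded sets to relatively compact sets.

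### 2.1 Two model problems

We call $(\xi,\mu)$, where $\xi$ is a vector and $\mu\in\mathbb R$, a *flat pair* if $\mu=0$ or $|\xi|\ge1$. We put $h(t)=t^2/2$ for $0\le t\le2$ and $h(t)=2t-2$ for $t\ge2$. The function $h(|\cdot|)$ is convex, $C^1$ and $2$-Lipschitz, with gradient $\min\{1,2/|\xi|\}\,\xi$.

#### 2.1.1 The symmetric model

The first model adapts the mechanism of Shkarin's counterexample to Rolle's theorem [22]. We discretize it so that it tolerates errors.

Let $\mathcal D=\{(l,i):l\ge1,\ 1\le i<2^l\}$, and note that $\sum_{(l,i)\in\mathcal D}4^{-l}=2/3$. For $j=(l,i)$ put

$$d_j=i2^{-l},\qquad a_j=(1-d_j)2^{-l-1}.$$

Let $D$ be the diagonal operator on $\ell^2(\mathcal D)$ with entries $d_j$, and set $\psi(\xi)=h(|D^{1/2}(\xi-a)|)$. This function is convex, $C^1$ and $2$-Lipschitz.

**Lemma 2.1.** *Let $0<\alpha<1$ and let $(\xi,\mu)$ be a flat pair. Then there exists $j\in\mathcal D$ such that*

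$$\big|\big((\mu-\alpha)\xi+\nabla\psi(\xi)\big)_j\big|>\frac{d_ja_j}{2(1+|\xi|)}.$$

*Proof.* Since $|a|<1$, we have $\nabla\psi(\xi)=\nu D(\xi-a)$ with $\nu\ge1/(1+|\xi|)$, and $\nu=1$ if $|\xi|<1$. Suppose that the conclusion fails, and put $\lambda=(\alpha-\mu)/\nu$. Dividing by $\nu$ gives

$$\tfrac12d_ja_j\le|(d_j-\lambda)\xi_j|\le\tfrac32d_ja_j\qquad\text{for all }j.$$

If $\lambda\notin(0,1)$, then $|d_j-\lambda|\ge d_j(1-d_j)$, so $|\xi_j|\le\frac342^{-l}$ and $|\xi|<1$. Hence $\mu=0$, $\nu=1$ and $\lambda=\alpha\in(0,1)$, a contradiction.

If $\lambda\in(0,1)$, choose for each $l$ an index $j=(l,i)$ with $|d_j-\lambda|\le2^{-l}$. Then $|\xi_j|\ge d_j(1-d_j)/4$, which tends to $\lambda(1-\lambda)/4>0$ as $l\to\infty$. This contradicts $\xi\in\ell^2(\mathcal D)$. $\square$

#### 2.1.2 The skew model

Lin and Sternfeld [14] proved that every convex subset of a normed space which is not totally bounded has a Lipschitz self-map $T_0$ with $\inf_y|y-T_0y|>0$. We need a smooth example.

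**Lemma 2.2.** *There is a $C^2$ mapping $T:\ell^2\to\mathbb B$, with first and second derivatives bounded on bounded sets, such that $\inf_{y\in\ell^2}|y-Ty|>0$.*

*Proof.* Apply the quoted theorem to the closed convex set $\Delta=\{y\in\ell^2:\sum|y_i|\le1\}$, and compose with $P_\Delta$. We obtain an $L$-Lipschitz mapping $T_0:\ell^2\to\Delta$ with $T_0=T_0\circ P_\Delta$ and $|y-T_0y|\ge c_0>0$ on $\Delta$.

Take a smooth function $b\ge0$, supported in $[-\frac34,\frac34]$, with $\sum_{n\in\mathbb Z}b(t-n)=1$. Thus $b=1$ on $[-\frac14,\frac14]$. For $\eta>0$ define

$$Ty=\sum_{\mathbf n}\Big(\prod_ib(y_i/\eta-n_i)\Big)T_0(\eta\mathbf n),$$

where $\mathbf n$ runs over the finitely supported integer sequences. On $B[y,\eta/8]$, only the coordinates with $|y_i|>\eta/8$ give nontrivial factors. There are at most $64|y|^2/\eta^2$ of them, and each allows at most two values of $n_i$. So $T$ has the required smoothness. Its values are convex combinations of points of $\Delta$, hence lie in $\Delta\subset\mathbb B$.

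If $\mathbf n$ has a nonzero weight at $y$, then $|\eta n_i-y_i|\le\min\{\eta,3|y_i|\}$ for all $i$. Put $y'=P_\Delta y$. Since $\sum_i\min\{\eta,3|y'_i|\}^2\le3\eta$, we get $|\eta\mathbf n-y|\le\sqrt{3\eta}+3|y-y'|$. Using $|y-y'|\le|y-Ty|$, we find

$$c_0\le|y'-T_0y|\le|y'-y|+|y-Ty|+|Ty-T_0y|\le(2+3L)|y-Ty|+L\sqrt{3\eta}.$$

It suffices to take $\eta$ small. $\square$

On $\ell^2\times\ell^2=\ell^2(\mathbb N;\mathbb R^2)$ let $J(y,z)=(z,-y)$. We use the same letter for the corresponding rotation of $\mathbb R^2$.

**Lemma 2.3.** *There exist $c>0$ and a $C^1$ function $g$ on $\ell^2\times\ell^2$, vanishing outside $2\mathbb B$ and with Lipschitz gradient, such that*

$$|J\xi+\nabla g(\xi)+\mu\xi|\ge c\qquad\text{for every flat pair }(\xi,\mu).$$

*Proof.* Identify $\ell^2$, as a real Hilbert space, with complex $\ell^2$, so that multiplication by $\mathrm i$ makes sense. Take a smooth radial function $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le\frac12$, equal to $1$ for $|\xi|\le3$ and to $0$ for $|\xi|\ge6$. For $\xi=(y,z)$ put

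$$\Psi(\xi)=\mathrm i\,(y-\chi(\xi)Ty),\qquad \zeta=z-\Psi(\xi),\qquad g_0(\xi)=\langle y,z\rangle+\tfrac12|\zeta|^2 .$$

Then

$$J\xi+\nabla g_0(\xi)=\big(2z-(\partial_y\Psi)^*\zeta,\ \zeta-(\partial_z\Psi)^*\zeta\big).$$

Here $\partial_y\Psi$ is bounded and $\|\partial_z\Psi\|\le\frac12$. If this vector tended to $0$ along a sequence, we would get successively $\zeta\to0$, $z\to0$ and $\Psi(\xi)\to0$. Then $\limsup|y|\le1$, so eventually $\chi(\xi)=1$, and $y-Ty\to0$. This contradicts Lemma 2.2. Hence $\inf|J\xi+\nabla g_0(\xi)|>0$.

Let $g_1(\xi)=\vartheta(|\xi|)g_0(\xi)$, where $\vartheta$ is smooth with values in $[0,1]$, equal to $1$ on $[0,6]$ and to $0$ on $[12,\infty)$. For $|\xi|\ge6$ we have $g_0=\langle y,z\rangle+\frac12|z-\mathrm iy|^2$. Therefore, for such $\xi$ and any real $\mu$,

$$J\xi+\nabla g_1(\xi)+\mu\xi=\begin{pmatrix}\lambda&1+\theta+\mathrm i\theta\\-1+\theta-\mathrm i\theta&\lambda\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}$$

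with $\theta=\vartheta(|\xi|)$ and some $\lambda\in\mathbb R$. The determinant $\lambda^2+1-2\theta^2+2\mathrm i\theta$ never vanishes, and the inverse matrix tends to $0$ as $|\lambda|\to\infty$. So the inverses are uniformly bounded for $(\theta,\lambda)\in[0,1]\times\mathbb R$. The function $g(\xi)=g_1(6\xi)/36$ has the required properties. $\square$

### 2.2 Flattening a convex function

Let $\mathcal E$ be a separable Hilbert space. A *system of blocks* is a pair of bounded operators $V:\ell^2(\mathbb N;\mathcal E)\to\mathcal H$ and $\Xi:\mathcal H\to\ell^2(\mathbb N;\mathcal E)$ with $\Xi V=I$. Their components are denoted by $V_k:\mathcal E\to\mathcal H$ and $\Xi_k:\mathcal H\to\mathcal E$.

The next lemma explains the role of flat pairs. The use of a locally finite supremum involving tail seminorms comes from the work of Deville, Fonf and Hájek [4] on smooth norms (see also [11]). We replace those seminorms by distances to products of small balls.

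**Lemma 2.4.** *Let $(V,\Xi)$ be a system of blocks, let $r_k>0$ satisfy $\sum r_k^2\le1$, let $G:\mathcal H\to\mathbb R$ be continuous and convex, and let $\delta>0$. There is a continuous convex function $\hat G$ with $|\hat G-G|\le\delta(1+|\cdot|)$ and the following property. For every $x\in\mathcal H$ and $p\in\partial\hat G(x)$, one has for all large $k$*

$$V_k^*p=\mu_k\,\Xi_kx,\qquad\text{where }(\Xi_kx/r_k,\ \mu_k)\text{ is a flat pair.}$$

*Proof.* The mapping $x\mapsto(x-V\Xi x,\Xi x)$ is an isomorphism onto $\ker\Xi\oplus\ell^2(\mathbb N;\mathcal E)$, and $V_k^*p$ represents the restriction of the functional $p$ to the $k$-th summand. Since $\delta$ is arbitrary, we may assume that $\mathcal H$ is this orthogonal sum, and it is enough to obtain the bound $2\delta(1+|\cdot|)$. We write $x_k=\Xi_kx=V_k^*x$.

Choose orthogonal projections $P_n$ of finite rank, increasing strongly to $I$, such that $P_n$ vanishes on the summands of index $k>n$. Put $Q_n=I-P_n$. Let $W_n$ be the set of vectors supported in those summands and satisfying $|x_k|\le r_k$ for all $k>n$. Put $w_n=(\sum_{k>n}r_k^2)^{1/2}$. With $G^*$ the Fenchel conjugate, define

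$$G_n(x)=\sup\{\langle v,P_nx\rangle-G^*(v):|Q_nv|\le\delta\},\qquad g_n(x)=G_n(x)+\delta\,d_{W_n}(Q_nx)+2\delta w_n.$$

We consider only $n\ge n_0$, where $|Q_{n_0}v_0|\le\delta$ for some $v_0\in\partial G(0)$.

By the Fenchel inequality, $G_n(x)\le G(x)+\delta|Q_nx|$. Hence $G_n$ and $g_n$ are finite, convex and continuous, and

$$g_n(x)\le G(x)+2\delta(|Q_nx|+w_n).\tag{2}$$

On the other hand, fix $x$ and $v\in\partial G(x)$. For large $n$ we have $|Q_nv|\le\delta$, so $G_n(x)\ge G(x)-\delta|Q_nx|$. Since $d_{W_n}(Q_nx)\ge|Q_nx|-w_n$, it follows that

$$g_n(x)\ge G(x)+\delta w_n>G(x)\qquad\text{for large }n.\tag{3}$$

Set $\hat G=\sup_{n\ge n_0}g_n$. Then $G\le\hat G\le G+2\delta(1+|\cdot|)$. Fix $x$ and an index $n_1$ satisfying (3). For all $x'$ in a small ball around $x$ and all large $n$, inequality (2) gives

$$g_n(x')\le G(x')+2\delta(|Q_nx|+|x'-x|+w_n)<g_{n_1}(x').$$

So $\hat G=\max_{n_0\le n\le N}g_n$ near $x$ for some $N$. Every $p\in\partial\hat G(x)$ is thus a convex combination of subgradients of these $g_n$.

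Let $k>N\ge n$. Subgradients of $G_n$ lie in the range of $P_n$, so their $k$-th component is zero. A subgradient of $d_{W_n}\circ Q_n$ at $x$ has the form $Q_nq$, with $q$ normal to $W_n$ at the projection of $Q_nx$. Its $k$-th component is normal to the ball $r_k\mathbb B$ at the projection of $x_k$. It is therefore a multiple of $x_k$, and it is zero if $|x_k|<r_k$. $\square$

### 2.3 A non-existence result

**Theorem 2.5.** *Let $A$ be a bounded linear operator on $\mathcal H$, let $S\subset\mathcal H$ be $\sigma$-compact, let $G:\mathcal H\to\mathbb R$ be continuous and convex, and let $\gamma,\delta>0$. There is a continuous convex function $\tilde G$ with $|\tilde G-G|\le\delta(1+|\cdot|)$ such that*

$$\big((A-sI)x+\tau\,\partial\tilde G(x)\big)\cap S=\emptyset\qquad\text{for all }x\in\mathcal H,\ \tau>0,\ s\ge m(A)+\gamma .$$

*Proof.* Put $m=m(A)$ and $\beta=1+\|A-mI\|/\gamma$. Write $S$ as an increasing union of compact sets $S_k$.

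*The common construction.* In each of the two cases below we choose, in this order:

- convex $C^1$ functions $\psi_k$ on a space $\mathcal E$, with Lipschitz constants at most $L_k$, where $L_k\ge1$;
- numbers $r_k>0$ with $\sum r_k^2L_k^2\le\min\{1,(\delta/4\beta)^2\}$;
- a system of blocks with $\|\Xi\|\le2\beta$.

Let $\hat G$ be given by Lemma 2.4 for $\delta/2$, and set

$$\tilde G(x)=\hat G(x)+\sum_kr_k^2\big(\psi_k(\Xi_kx/r_k)-\psi_k(0)\big).$$

By the Cauchy-Schwarz inequality, the series defines a convex $\delta/2$-Lipschitz function vanishing at $0$. So $\tilde G$ satisfies the required bound.

Suppose that $w\in S$ belongs to $(A-sI)x+\tau\partial\tilde G(x)$, with $\tau>0$ and $s\ge m+\gamma$. Put $\xi_k=\Xi_kx/r_k$. Along the range of $V_k$, only the $k$-th term of the series varies. Applying $V_k^*$ and Lemma 2.4, we obtain for all large $k$

$$r_k^{-1}V_k^*(A-sI)x+\tau\mu_k\xi_k+\tau\nabla\psi_k(\xi_k)=r_k^{-1}V_k^*w,\tag{4}$$

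where $(\xi_k,\mu_k)$ is a flat pair and $w\in S_k$. We now make choices, independent of $w,x,s,\tau$, for which this is impossible.

*Case 1: $A-A^*$ is compact.* Take $\mathcal E=\ell^2(\mathcal D)$, $\psi_k=k\psi$, $L_k=2k$ and any admissible $r_k$. Weyl's criterion gives an orthonormal sequence $(e_n)$ with $(\frac12(A+A^*)-mI)e_n\to0$. This sequence is weakly null. Hence $(A^*-mI)e_n\to0$, and $\langle\cdot,e_n\rangle\to0$ uniformly on compact sets. We can therefore extract an orthonormal family $(e_{k,j})_{k\ge1,\,j\in\mathcal D}$ with

$$|(A^*-mI)e_{k,j}|\le r_k^2d_ja_j,\qquad\sup_{w'\in S_k}|\langle w',e_{k,j}\rangle|\le r_k^2d_ja_j.$$

Let $V_k\xi=\sum_j\xi_je_{k,j}$ and $\Xi=V^*$.

Divide (4) by $\tau k$ and put $\alpha=(s-m)/(\tau k)$. Since $r_k(1+|\xi_k|)\le1+|x|$, we get for every $j$

$$\big|\big((\mu_k/k-\alpha)\xi_k+\nabla\psi(\xi_k)\big)_j\big|\le\frac{(1+|x|)\,r_kd_ja_j}{\tau k}\le\frac{(1+|x|)^2}{\tau k}\cdot\frac{d_ja_j}{1+|\xi_k|}.$$

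For large $k$ this contradicts Lemma 2.1.

*Case 2: $A_a:=\frac12(A-A^*)$ is not compact.* There is $a_0>0$ such that every closed subspace $Y$ of finite codimension contains unit vectors $u,u'$ with $\langle A_au',u\rangle\ge a_0$. Otherwise $\|P_YA_aP_Y\|$ could be made arbitrarily small, and $A_a$ would be a norm limit of operators of finite rank. Take $\mathcal E=\ell^2(\mathbb N;\mathbb R^2)$ and $g$ from Lemma 2.3. Fix $\sigma_0>0$ with $\sigma_0\le a_0/(4\beta)$ and $\sigma_0\operatorname{Lip}(\nabla g)\le\gamma$.

*Step 1: the functions and the radii.* Let $k$ enumerate the quadruples $(\tau',n,l,i)$, where $\tau'$ is a positive rational and $n\ge0$, $l\ge1$, $0\le i<2^l$ are integers. Put

$$\tau_k=\tau',\qquad s_k=m+\gamma+n+i2^{-l},\qquad\sigma_k=\frac{\sigma_0}{s_k-m},\qquad\psi_k=\frac{s_k-m}{\tau_k}\big(h(|\cdot|)+\sigma_kg\big).$$

The function $\psi_k$ is convex. Indeed, along any line its derivative is continuous. It is nondecreasing inside $2\mathbb B$ because $\sigma_k\operatorname{Lip}(\nabla g)\le1$, and on each piece outside $2\mathbb B$ because $g$ vanishes there.

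The constants $L_k$ can be taken to depend only on $(\tau',n)$, and $\sum_{l,i}4^{-l}=1$. So $r_k=c(\tau',n)2^{-l}$ is admissible if the numbers $c(\tau',n)>0$ are small enough.

*Step 2: planes.* Put $A_k=(A-s_kI)/(s_k-m)$, so that $\|A_k\|\le\beta$ and $m(A_k)=-1$. We claim that for every closed subspace $Y$ of finite codimension there is a linear mapping $U:\mathbb R^2\to Y$ with

$$\|U\|\le2,\qquad U^*A_kU=-I+\sigma_kJ.\tag{5}$$

Choose $u,u'\in Y$ as above. Put $U_0(t_1,t_2)=t(t_1u+t_2u')$, where $t^2=\sigma_0/\langle A_au',u\rangle$. Then $\|U_0\|^2\le1/(2\beta)$ and $U_0^*A_kU_0=\Gamma+\sigma_kJ$, with $\Gamma$ symmetric and $\|\Gamma\|\le\frac12$.

There is an infinite dimensional subspace on which $\langle A_ke,e\rangle\le-\frac12|e|^2$. In its intersection with $Y$, choose $e\neq0$ orthogonal to $u,u'$ and to their images under $A_k$ and $A_k^*$. Then choose $e'\ne0$ with the same properties, and also orthogonal to $e$, $A_ke$ and $A_k^*e$. Normalize them so that $\langle A_ke,e\rangle=\langle A_ke',e'\rangle=-1$, and put $U_1(t_1,t_2)=t_1e+t_2e'$. We have $\|U_1\|^2\le2$. The mapping $U=U_0+U_1(I+\Gamma)^{1/2}$ satisfies $\|U\|^2\le\frac12+3$ and $U^*A_kU=\Gamma+\sigma_kJ-(I+\Gamma)$. This proves (5).

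*Step 3: the blocks.* Enumerate the pairs $(k,j)$ of positive integers. Choose successively mappings $U_{k,j}$ satisfying (5) and the following conditions:

- (a) the ranges of the $U_{k,j}$ are mutually orthogonal;
- (b) the ranges of the $A_k^*U_{k,j}$ are mutually orthogonal;
- (c) $U_{k,j}^*A_kU_{k',j'}=0$ whenever $(k,j)\ne(k',j')$;
- (d) the range of $U_{k,j}$ is orthogonal to a finite $2^{-j-1}r_k/k$-net of $S_k$.

At each stage these conditions only ask that the new range be orthogonal to finitely many vectors, so Step 2 applies. Define

$$V_k\xi=\sum_jU_{k,j}\xi_j,\qquad\Xi_k=(-I+\sigma_kJ)^{-1}V_k^*A_k .$$

Condition (a) gives $\|V\|\le2$. Since $\|(-I+\sigma_kJ)^{-1}\|\le1$, condition (b) gives $\|\Xi\|\le2\beta$. Conditions (c) and (5) give $\Xi V=I$. Finally, (d) gives $|V_k^*w'|\le r_k/k$ for $w'\in S_k$.

*Step 4: the contradiction.* Let $n$ be the integer part of $s-m-\gamma$. For each positive rational $\tau'$ there are infinitely many $k$ with $\tau_k=\tau'$ and $|s-s_k|\le r_k/c(\tau',n)$. Moreover $r_k\to0$ and $V_k^*x\to0$. A diagonal choice gives a sequence of indices $k\to\infty$ along which

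$$\tau_k\to\tau,\qquad s_k\to s,\qquad r_k^{-1}(s-s_k)V_k^*x\to0 .$$

Now $V_k^*(A-sI)x=(s_k-m)(-I+\sigma_kJ)\Xi_kx-(s-s_k)V_k^*x$. Put $\nu_k=\min\{1,2/|\xi_k|\}$. Dividing (4) by $s_k-m$, we find along our sequence

$$-\xi_k+\sigma_kJ\xi_k+\frac{\tau\mu_k}{s_k-m}\xi_k+\frac{\tau}{\tau_k}\big(\nu_k\xi_k+\sigma_k\nabla g(\xi_k)\big)\to0 .$$

The last bracket is bounded, so $\tau/\tau_k$ may be replaced by $1$. Since $\sigma_k\to\sigma_0/(s-m)>0$, we obtain

$$J\xi_k+\nabla g(\xi_k)+\mu_k'\xi_k\to0,\qquad\mu_k'=\frac1{\sigma_k}\Big(\nu_k-1+\frac{\tau\mu_k}{s_k-m}\Big).$$

The pairs $(\xi_k,\mu'_k)$ are flat, and this contradicts Lemma 2.3. $\square$

## 3 Prox-regularity and sets without solutions

We now pass from functions to sets. The point requiring care is that the constant of prox-regularity must not deteriorate.

### 3.1 Prox-regularity

From now on $N(C,x)$ is the proximal normal cone. For the sets defined below it agrees with the Fréchet, limiting and Clarke normal cones.

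**Definition 3.1.** Let $\rho\ge0$. A nonempty closed set $C$ is *$\rho$-prox-regular* if

$$\langle v,x'-x\rangle\le\tfrac\rho2\,|v|\,|x'-x|^2\qquad\text{for all }x,x'\in C\text{ and }v\in N(C,x).$$

For $\rho=0$ this means that $C$ is convex, and we read $1/\rho=\infty$. If $C$ is $\rho$-prox-regular and $\lambda>0$, then $\lambda C$ is $\rho/\lambda$-prox-regular. We use the following facts from [17].

- The projection $P_C$ is single-valued and continuous on $\{d_C<1/\rho\}$.
- The function $d_C$ is $C^1$ on $\{0<d_C<1/\rho\}$, with gradient $(x-P_Cx)/d_C(x)$.
- If $n\in N(C,x)$ is a unit vector and $0\le t<1/\rho$, then $P_C(x+tn)=x$.

Let $f_\rho(t)=t-\rho t^2/2$ for $t\le1/\rho$, and let $f_\rho$ be constant for $t\ge1/\rho$. Put

$$F_C=f_\rho\circ d_C,\qquad G_C=F_C+\tfrac\rho2|\cdot|^2 .$$

The function $F_C$ is $1$-Lipschitz. Whenever $F=G-\frac\rho2|\cdot|^2$ with $G$ continuous and convex, we write $\partial F(x)=\partial G(x)-\rho x$. This is the Clarke subdifferential, and $p\in\partial F(x)$ if and only if

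$$F(x')\ge F(x)+\langle p,x'-x\rangle-\tfrac\rho2|x'-x|^2\qquad\text{for all }x'.\tag{6}$$

**Lemma 3.2.** *Let $C$ be bounded and $\rho$-prox-regular. Then $G_C$ is convex. If $x\in C$, then $\partial F_C(x)=N(C,x)\cap\mathbb B$. If $0<d_C(x)<1/\rho$, then $\partial F_C(x)$ consists of one vector, of norm $1-\rho d_C(x)$.*

*Proof.* The convex case is standard, so let $r=1/\rho<\infty$ and $Y=\{d_C\ge r\}$. By following normal rays we see that $d_Y=(r-d_C)_+$ outside $C$, while $d_Y\ge r$ on $C$. Therefore

$$F_C(x)=\max\Big\{0,\ \sup_{y\in Y}\frac{r^2-|x-y|^2}{2r}\Big\},$$

and $G_C$ is a supremum of convex functions.

Let $x\in C$. By (6), every element of $\partial F_C(x)$ is a proximal normal, and its norm is at most $1$. Conversely $0\in\partial F_C(x)$. For a unit normal $n$, the choice $y=x+rn$ in the formula above gives (6) with $p=n$. Convexity of $\partial F_C(x)$ yields the stated equality. The last assertion follows from the chain rule. $\square$

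**Lemma 3.3.** *Let $C$ be bounded and $\rho$-prox-regular, and let $0<\eta<1$. There is $\delta>0$ with the following property. For every continuous convex $\tilde G$ with $|\tilde G-G_C|\le\delta(1+|\cdot|)$, there is a $\rho/(1-\eta)$-prox-regular set $\tilde C$ with $\operatorname{haus}(C,\tilde C)\le\eta$, such that every nonzero $v\in N(\tilde C,x)$ can be written as*

$$v=\tau(q-\rho x),\qquad q\in\partial\tilde G(x),\quad\tau\ge|v|/(1+\eta).$$

*Proof.* Let $\theta>0$ be small, depending only on $\rho$ and $\eta$. Choose $\delta$ so that $\tilde F=\tilde G-\frac\rho2|\cdot|^2$ satisfies $|\tilde F-F_C|\le\theta^2$ on the bounded set $\{d_C\le3\theta\}$. Put

$$\tilde C=\{x:d_C(x)\le2\theta,\ \tilde F(x)\le\theta\}.$$

This closed set contains $C$. If $x\in\tilde C$ and $d=d_C(x)$, then $d(1-\rho\theta)\le F_C(x)\le\theta+\theta^2$. Hence

$$d\le\theta\,\frac{1+\theta}{1-\rho\theta}<2\theta\le\eta .$$

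Thus $\tilde C$ coincides with $\{\tilde F\le\theta\}$ near each of its points, and nonzero normals occur only where $\tilde F=\theta$.

Let $x$ be such a point and let $p\in\partial\tilde F(x)$. Inequality (6) at $x'=P_Cx$ gives $|p|\,d\ge\theta-\theta^2-2\rho\theta^2$. At $x'=x+\theta p/|p|$ it gives $\theta|p|\le\theta+2\theta^2+\rho\theta^2/2$. For small $\theta$ it follows that

$$1-\eta\le|p|\le1+\eta.$$

In particular $0\notin\partial\tilde F(x)$. At a noncritical point of a locally Lipschitz function, normals to the sublevel set are nonnegative multiples of Clarke subgradients [3, Theorem 2.4.7, Corollary 1]. This gives the representation of $v$. Finally, for $x'\in\tilde C$, inequality (6) yields

$$\langle p,x'-x\rangle\le\tfrac\rho2|x'-x|^2\le\frac{\rho}{2(1-\eta)}|p|\,|x'-x|^2,$$

which proves the prox-regularity of $\tilde C$. $\square$

### 3.2 Non-existence on nearby sets

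The parameter $t$ in the next statement will serve to treat the critical case in Section 4.

**Theorem 3.4.** *Let $A$ be a bounded linear operator, $S\subset\mathcal H$ a $\sigma$-compact set, $C$ a bounded $\rho$-prox-regular set, and $\varepsilon>0$. There is a $\rho$-prox-regular set $\tilde C$ with $\operatorname{haus}(C,\tilde C)\le\varepsilon$ such that*

$$(A-tI)x+v\notin S$$

*whenever $x\in\tilde C$, $0\neq v\in N(\tilde C,x)$, $t\ge0$ and $\rho|v|+t\ge m(A)+\varepsilon$.*

*Proof.* Put $m=m(A)$. Choose $0<\eta<\min\{1,\varepsilon/2\}$ so small that $C_1=(1-\eta)^{-1}C$ is within Hausdorff distance $\varepsilon/2$ of $C$, and

$$\frac{1-\eta}{1+\eta}(m+\varepsilon)\ge m+\frac\varepsilon2 .$$

The set $C_1$ is $\rho_1$-prox-regular with $\rho_1=(1-\eta)\rho$. Take $\delta$ from Lemma 3.3 for $(C_1,\rho_1,\eta)$. Take $\tilde G$ from Theorem 2.5 with $\gamma=\varepsilon/2$ and $G=G_{C_1}$, the latter being formed with the constant $\rho_1$. Lemma 3.3 then provides a $\rho$-prox-regular set $\tilde C$ within distance $\varepsilon$ of $C$.

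For $x,v,t$ as in the statement, write $v=\tau(q-\rho_1x)$ as in that lemma. Then $(A-tI)x+v=(A-sI)x+\tau q$, where

$$s=t+\tau\rho_1\ge\frac{1-\eta}{1+\eta}\,(t+\rho|v|)\ge m+\gamma .$$

By Theorem 2.5, this vector does not belong to $S$. $\square$

**Corollary 3.5.** *Let $\phi=A+K$ with $K$ compact, and let $C$ be bounded and $\rho$-prox-regular. Suppose that, for some $\varepsilon_0>0$, one has $\phi\ne0$ and $\rho|\phi|\ge m(A)+\varepsilon_0$ on $\{d_C\le\varepsilon_0\}$. Then $C$ is a Hausdorff limit of $\rho$-prox-regular sets $C_n$ for which $\mathrm{VI}(C_n,\phi)$ has no solution at all.*

*Proof.* Apply Theorem 3.4 with $\varepsilon\le\varepsilon_0$, $t=0$ and $S=-\overline{K(\{d_C\le\varepsilon_0\})}$. A solution $x$ would give the nonzero normal $v=-\phi(x)$, with $Ax+v=-K(x)\in S$. $\square$

A bounded linear operator is pseudomonotone exactly when $m(A)\ge0$. So for $\rho=0$, Theorem 3.4 strengthens the converse theorem of [6]. If $A$ is not pseudomonotone, every bounded closed convex set can be approximated by convex sets $\tilde C$ on which, simultaneously for all $w\in S$, the inclusion $w\in Ax+N(\tilde C,x)$ has no solutions other than those of the equation $Ax=w$.

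## 4 Stability of solutions of variational inequalities

### 4.1 Hypotheses

Fix $\rho\ge0$. Our first hypothesis says in particular that the constraint is active with a nonzero multiplier.

**Hypothesis 1.** The set $C$ is bounded and $\rho$-prox-regular, $x_0$ is an isolated solution of $\mathrm{VI}(C,\phi)$, and $\phi(x_0)\neq0$.

**Hypothesis 2.** One has $\phi=A+K+R$, where $A$ is bounded and linear, $K$ is compact, and $R$ is Lipschitz with $\operatorname{Lip}(R,B[x_0,\delta])\to0$ as $\delta\downarrow0$.

Only the behaviour near $x_0$ matters, since mappings defined on a closed ball can be extended by composing with the projection onto it. Thus Hypothesis 2 covers all $C^1$ mappings, with $A=\phi'(x_0)$, and their compact perturbations.

**Definition 4.1.** A sequence $(C_n,\phi_n)$ is an *admissible perturbation* if:

1. each $C_n$ is $\rho$-prox-regular, and $\operatorname{haus}(C_n,C)\to0$;
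2. $\phi_n=A+K_n+R_n$, with $K_n$ compact and $R_n$ Lipschitz, and $K_n\to K$, $R_n\to R$ uniformly on a neighbourhood of $x_0$;
3. $\lim_{\delta\downarrow0}\limsup_n\operatorname{Lip}(R_n,B[x_0,\delta])=0$.

The solution $x_0$ is *$\rho$-stable* if, for every admissible perturbation, the problems $\mathrm{VI}(C_n,\phi_n)$ have for large $n$ solutions $x_n$ with $x_n\to x_0$.

This is the sequential form of the lower semicontinuity studied in [21]. Condition 3 is the uniform strict differentiability customary in implicit function theorems [5].

### 4.2 Instability at and above the threshold

**Proposition 4.2.** *Assume Hypotheses 1 and 2, and let $\rho|\phi(x_0)|\ge m(A)$. There are an admissible perturbation and a neighbourhood of $x_0$ in which no $\mathrm{VI}(C_n,\phi_n)$ has a solution. If $R=0$ and $\rho|\phi(x_0)|>m(A)$, one can take $\phi_n=\phi$.*

*Proof.* The last assertion follows as in Corollary 3.5, because the two inequalities required there hold on a ball around $x_0$.

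For the general case we use a truncation of the kind introduced by Moulis [16]. Fix an orthonormal basis $(e_i)$, and let $\mathcal H_{00}$ be its linear span, which is $\sigma$-compact. For $x=\sum x_ie_i$ and $r=n^{-2}$, put

$$\Theta_nx=\sum_i\chi\big(t_i(x)/r\big)x_ie_i,\qquad t_i(x)=\Big(\sum_{j\ge i}x_j^2\Big)^{1/2},\qquad\chi(t)=\min\{1,(2-t)_+\}.$$

Then $|\Theta_nx|\le2r$ and $x-\Theta_nx\in\mathcal H_{00}$. Moreover $\Theta_n$ is $4$-Lipschitz. Indeed, if $|x-x'|\le r$, the $i$-th cutoff factors at $x$ and $x'$ differ by at most $|x-x'|/r$, and they are equal unless $t_i(x)<3r$. Hence $|\Theta_nx-\Theta_nx'|\le|x-x'|+3|x-x'|$.

Put $m=m(A)$ and $\omega=(m-\rho|\phi|)_+$. This function is continuous, bounded by $|m|$, and zero at $x_0$. Set

$$\omega_n(x)=\frac1n+\sup_{x'}\big(\omega(x')-n|x-x'|\big).$$

The functions $\omega_n$ are $n$-Lipschitz and satisfy

$$\omega(x)+\frac1n\le\omega_n(x)\le\frac1n+\sup_{B[x,|m|/n]}\omega .$$

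Define $K_n=K$ and

$$R_n(x)=R(x-\Theta_nx)-\omega_n(x)\,\Theta_nx .$$

Then $\sup|R_n-R|=O(n^{-2})$, and

$$\operatorname{Lip}(R_n,B[x_0,\delta])\le5\operatorname{Lip}(R,B[x_0,\delta+2n^{-2}])+4\sup_{B[x_0,\delta]}\omega_n+\frac2n .$$

So conditions 2 and 3 of Definition 4.1 hold. For large $n$ we also have $\rho|\phi_n|+\omega_n\ge m+\frac1{2n}$ on $\mathcal H$.

With $x'=x-\Theta_nx$ we can write

$$(A-\omega_n(x)I)x-\phi_n(x)=-\big(K(x)+R(x')+\omega_n(x)x'\big).$$

The right-hand side lies in the $\sigma$-compact set $S=-\big(\bigcup_k\overline{K(k\mathbb B)}+R(\mathcal H_{00})+\mathcal H_{00}\big)$. Let $C_n$ be given by Theorem 3.4 for this $S$ and $\varepsilon=\frac1{2n}$. Taking $t=\omega_n(x)$ and $v=-\phi_n(x)$ there, we see that every solution of $\mathrm{VI}(C_n,\phi_n)$ is a zero of $\phi_n$. Since $\phi(x_0)\ne0$, a fixed ball around $x_0$ contains no such zero for large $n$. We discard the other terms of the sequence. $\square$

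### 4.3 The index below the threshold

In this subsection we assume Hypotheses 1 and 2 together with $\rho|\phi(x_0)|<m(A)$.

A *splitting* is a triple $(L,M,K')$ with the following properties: $L>|\phi(x_0)|$; the mapping $M:\mathcal H\to\mathcal H$ is Lipschitz and strongly monotone with a constant $c>L\rho$; the mapping $K'$ is compact; and $\phi=M+K'$ near $x_0$.

Splittings exist. Choose $L>|\phi(x_0)|$ and $L\rho<c<c'<m(A)$. The spectral theorem gives an operator $A_0$ of finite rank with $\langle(A-A_0)x,x\rangle\ge c'|x|^2$. If $B$ is a ball centred at $x_0$ on which $\operatorname{Lip}R\le c'-c$, we can take

$$M=A-A_0+R\circ P_B,\qquad K'=K+A_0.\tag{7}$$

For any splitting, the operator $M+L\partial F_C=(M-L\rho I)+L\partial G_C$ is maximal monotone, and strongly monotone with constant $c-L\rho$. Its inverse

$$\Pi=(M+L\,\partial F_C)^{-1}$$

is therefore single-valued and Lipschitz on $\mathcal H$, and $T=\Pi\circ(-K')$ is compact.

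Call $B=B[x_0,\delta]$ a *small ball* if $\phi=M+K'$ on $B$, if $x_0$ is the only solution in $B$, and if

$$\sup_B|\phi|<L(1-2\rho\delta).\tag{8}$$

A point $x\in B$ is fixed by $T$ if and only if $-\phi(x)\in L\partial F_C(x)$. By (8) and Lemma 3.2, this is impossible for $x\notin C$, and for $x\in C$ it is equivalent to $\mathrm{VI}(C,\phi)$. This equivalence uses only $d_C\le2\delta$ on $B$, so it will also apply to perturbed data.

**Definition 4.3.** The *index* of $x_0$ is the Leray-Schauder degree $\operatorname{ind}(x_0)=\deg(I-T,\operatorname{int}B,0)$, where $B$ is a small ball.

By excision, the index does not depend on $B$. Nor does it depend on the splitting. Indeed, the convex combinations $(L_\lambda,M_\lambda,K'_\lambda)$ of two splittings are splittings with a common small ball, and the mappings $\Pi_\lambda$ are equi-Lipschitz. If $y=M_\lambda x+L_\lambda p$ with $p\in\partial F_C(x)$, then $x=\Pi_\lambda y=\Pi_{\lambda'}(M_{\lambda'}x+L_{\lambda'}p)$. Hence $\Pi_\lambda y$ is continuous in $(\lambda,y)$, and homotopy invariance applies.

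**Proposition 4.4.** *If $\operatorname{ind}(x_0)\ne0$, then $x_0$ is $\rho$-stable.*

*Proof.* Consider an admissible perturbation. Use the splitting (7), with a small ball $B$ on which the convergence is uniform and $\operatorname{Lip}R_n\le c'-c$ for large $n$. Define $M_n,K'_n,\Pi_n,T_n$ in the same way from $(C_n,\phi_n)$. For large $n$, the fixed points of $T_n$ in $B$ solve $\mathrm{VI}(C_n,\phi_n)$.

Let $x=\Pi y$ and $x'=\Pi_ny$, so that $y=Mx+Lp=M_nx'+Lp'$ with $p\in\partial F_C(x)$ and $p'\in\partial F_{C_n}(x')$. We add the two inequalities (6) and use $|F_{C_n}-F_C|\le\operatorname{haus}(C_n,C)$. This gives

$$\langle p-p',x'-x\rangle\le2\operatorname{haus}(C_n,C)+\rho|x'-x|^2 .$$

Since $L(p-p')=M_nx'-Mx$, we deduce

$$(c-L\rho)|x'-x|^2\le2L\operatorname{haus}(C_n,C)+|x'-x|\sup|M_n-M| .$$

Thus $\Pi_n\to\Pi$ uniformly, and $T_n\to T$ uniformly on $B$. For each $0<\delta'\le\delta$, the degree of $I-T_n$ on the open ball of centre $x_0$ and radius $\delta'$ is then equal to $\operatorname{ind}(x_0)$ for large $n$. So $T_n$ has a fixed point in that ball. $\square$

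For the converse we need three classical results (see [9, 13]).

- *The Hopf-Rothe theorem.* Let $f$ be a compact mapping from a closed ball of a Hilbert space into that space, without fixed points on the sphere. If $I-f$ has degree zero, then the restriction of $f$ to the sphere has a compact extension to the ball without fixed points.
- *Commutativity.* If $f$ and $g$ are continuous mappings between open subsets of Banach spaces, one of them compact, then $f\circ g$ and $g\circ f$ have the same index at corresponding isolated fixed points.
- *Dugundji's theorem.* A continuous mapping from a closed subset of $\mathcal H$ into $\mathcal H$ has a continuous extension to $\mathcal H$ with values in the convex hull of its range.

The first result cannot simply be applied to $T$, because a perturbation of $T$ need not come from a perturbation of $\phi$. We apply it on the unit normal bundle, and then realize that bundle as the boundary of a nearby set.

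**Proposition 4.5.** *If $\operatorname{ind}(x_0)=0$, there are an admissible perturbation, with $R_n=R$, and a neighbourhood of $x_0$ in which no $\mathrm{VI}(C_n,\phi_n)$ has a solution.*

*Proof.* Fix a splitting and a small ball $B=B[x_0,\delta]$ on which $|\phi|\ge|\phi(x_0)|/2$. Let $0<\eta\le|\phi(x_0)|/4$ satisfy $\sup_B|\phi|+\eta\le L$.

*Step 1: lifting the problem.* Let

$$\mathcal Z=\{(x,n):x\in C,\ n\in N(C,x),\ |n|=1\},\qquad z_0=\big(x_0,-\phi(x_0)/|\phi(x_0)|\big).$$

For $0<t<1/\rho$, the mapping $(x,n)\mapsto x+tn$ is a homeomorphism of $\mathcal Z$ onto the $C^1$ hypersurface $\{d_C=t\}$. We may thus identify a neighbourhood of $z_0$ in $\mathcal Z$ with an open ball, centred at $z_0$, of a Hilbert space.

For $y$ near $-K'(x_0)$, the point $\Pi y$ is near $x_0$, and the vector $y-M\Pi y\in L\partial F_C(\Pi y)$ is near $-\phi(x_0)$. By (8) and Lemma 3.2, $\Pi y\in C$. So

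$$\Lambda(y)=\Big(\Pi y,\ \frac{y-M\Pi y}{|y-M\Pi y|}\Big)$$

defines a continuous mapping into $\mathcal Z$. The mapping $\mathcal T(x,n)=\Lambda(-K'x)$ is compact near $z_0$, and $z_0$ is its only fixed point there. Apply commutativity to $\Lambda\circ(-K')$ and $(x,n)\mapsto x$. It shows that the index of $\mathcal T$ at $z_0$ equals $\operatorname{ind}(x_0)=0$.

*Step 2: removing the fixed point.* In the chart, take closed balls $\mathcal O\subset\operatorname{int}\mathcal O'$ centred at $z_0$, with $\mathcal T(\mathcal O)\subset\mathcal O'$. We take them so small that they are closed in $\mathcal Z$, that $\mathcal T$ is defined and compact on them, and that

$$|Mx-Mx'|+L|n-n'|\le\eta\qquad\text{for all }(x,n),(x',n')\in\mathcal O'.$$

The Hopf-Rothe theorem, followed by the radial retraction onto $\mathcal O'$, gives a compact mapping $\tilde{\mathcal T}:\mathcal O\to\mathcal O'$ without fixed points, equal to $\mathcal T$ on the boundary of $\mathcal O$.

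For $z=(x,n)\in\mathcal O$ write $\mathcal Tz=(\hat x,\hat n)$ and $\tilde{\mathcal T}z=(\tilde x,\tilde n)$. By the definition of $\mathcal T$, we have $-K'x=M\hat x+\tau(z)\hat n$, where $\tau$ is continuous and $0<\tau\le L$. Set

$$\kappa(z)=M\hat x-M\tilde x+\tau(z)(\hat n-\tilde n)\quad\text{on }\mathcal O,\qquad\kappa=0\quad\text{on }\mathcal Z\setminus\mathcal O .$$

Then $\kappa$ is continuous, has relatively compact range, and satisfies $|\kappa|\le\eta$. We claim that

$$\phi(x)+\kappa(z)+tn\neq0\qquad\text{for all }z=(x,n)\in\mathcal Z\text{ with }x\in B,\text{ and all }t\ge0.\tag{9}$$

Outside $\mathcal O$, equality would make $x$ a solution in $B$ and force $z=z_0$, which is impossible. On $\mathcal O$, equality reads $Mx+tn=M\tilde x+\tau(z)\tilde n$, with $t=|\phi(x)+\kappa(z)|\le L$. Applying $\Pi$ gives $x=\tilde x$, and then $n=\tilde n$. This contradicts the choice of $\tilde{\mathcal T}$.

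*Step 3: returning to a variational inequality.* Let $0<\varepsilon<1/\rho$. The set $\{d_C\le\varepsilon\}$ has boundary $\{d_C=\varepsilon\}$, and its normal cone at $x+\varepsilon n$ is $\mathbb R_+n$. For $\varepsilon<t<1/\rho$ it misses the open ball of centre $x+tn$ and radius $t-\varepsilon$. So it is $\rho/(1-\rho\varepsilon)$-prox-regular. Consequently

$$C^\varepsilon=(1-\rho\varepsilon)^{-1}\{d_C\le\varepsilon\}$$

is $\rho$-prox-regular, and $\operatorname{haus}(C^\varepsilon,C)\to0$ as $\varepsilon\downarrow0$. The mapping $j_\varepsilon(x,n)=(x+\varepsilon n)/(1-\rho\varepsilon)$ is a homeomorphism of $\mathcal Z$ onto the boundary of $C^\varepsilon$. By Dugundji's theorem, $\kappa\circ j_\varepsilon^{-1}$ extends to a compact mapping $\kappa_\varepsilon$ on $\mathcal H$ with $|\kappa_\varepsilon|\le\eta$.

We show that, for small $\varepsilon$, the problem $\mathrm{VI}(C^\varepsilon,\phi+\kappa_\varepsilon)$ has no solution in $B[x_0,\delta/2]$. Otherwise there are such solutions $u_i$ for some $\varepsilon_i\to0$. They are boundary points, since $\phi+\kappa_{\varepsilon_i}\ne0$ on $B$. Thus $u_i=j_{\varepsilon_i}(z_i)$ with $z_i=(x_i,n_i)$ and $|u_i-x_i|\to0$, and

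$$Mu_i+K'u_i+\kappa(z_i)+t_in_i=0,\qquad|\phi(x_0)|/4\le t_i\le L .$$

By the compactness of $K'$ and $\kappa$, the vectors $y_i=Mx_i+t_in_i$ converge along a subsequence. Then $x_i=\Pi y_i$ converges, and hence so do $t_in_i$, $t_i$ and $n_i$. The set $\mathcal Z$ is closed, by Definition 3.1. Passing to the limit contradicts (9).

Letting $\eta\to0$, and choosing for each $\eta$ a sufficiently small $\varepsilon\le\eta$, we obtain the required perturbation. $\square$

### 4.4 The stability theorem

We can now collect the three propositions.

**Theorem 4.6.** *Let $\mathcal H$ be a separable infinite dimensional real Hilbert space, let $\rho\ge0$, and assume Hypotheses 1 and 2. Then the following assertions are equivalent:*

- *(i) $x_0$ is $\rho$-stable;*
- *(ii) $\rho\,|\phi(x_0)|<m(A)$ and $\operatorname{ind}(x_0)\neq0$.*

*If (ii) fails, some admissible perturbation has no solution in a fixed neighbourhood of $x_0$. If $\phi=A+K$ and $\rho|\phi(x_0)|>m(A)$, this perturbation can be chosen with $\phi_n=\phi$.*

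*Proof.* If $\rho|\phi(x_0)|\ge m(A)$, apply Proposition 4.2. Otherwise the index is defined, and Propositions 4.4 and 4.5 apply. $\square$

Two examples illustrate the theorem. First let $C$ be bounded, closed and convex, let $w\notin C$, and take $\phi(x)=x-w$. Here $m(A)=1$. The index of $x_0=P_Cw$ is $1$, since the splitting $M=\phi$, $K'=0$ makes $T$ constant. So $x_0$ is $\rho$-stable exactly when $d_C(w)<1/\rho$. When $d_C(w)>1/\rho$, there are $\rho$-prox-regular sets arbitrarily close to $C$ on which the distance to $w$ has no stationary point, by Corollary 3.5.

Next let $C=\mathbb B$ and $\phi(x)=w-x$ with $w\ne0$. The solution $x_0=-w/|w|$ is locally unique and depends smoothly on $w$, so it is strongly regular in the sense of [19]. But $m(A)=-1$. Hence there are convex sets arbitrarily close to the ball on which the same variational inequality has no solution in a fixed neighbourhood of $x_0$.

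We do not know whether, for an arbitrary $C^1$ mapping with $\rho|\phi(x_0)|>m(A)$, the solution can always be destroyed while keeping $\phi$ fixed.
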